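# Present Bias Breaks the Gaming Barrier in Multi-Level Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated testing can favor honest improvement over cheaper gaming, because skill persists and gaming does not. Huang, Alkarmi and Liu identified a barrier to this effect. With discount factor $\beta$ and skill retention $\gamma$, an agent never improves once improvement costs more than $1/(1-\beta\gamma)$ times as much as gaming. We show that this barrier depends on exact time consistency, and we find the limit that replaces it.

Our agent has a privately observed, randomly varying present bias, which it anticipates. For every distribution of the bias and every number of tests, we determine in closed form the critical cost above which no mechanism can induce improvement. Below this cost, an explicit mechanism induces arbitrarily high skill with no gaming. The time-consistent agent turns out to be the unique hardest agent to incentivize. Under the original action set, any present bias removes the barrier altogether. If the agent can also underperform on purpose, the barrier disappears exactly when $\beta\gamma B\ge1$, where $B$ is an explicit functional of the bias distribution.

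## 1. Introduction

A person who wants a good test score can acquire the skill being tested or imitate it. A student can learn the material or copy answers, and a borrower can repair their finances or dress up an application. The examiner sees the same score either way. When imitation is cheaper, rewarding the score appears bound to reward imitation.

This is the central difficulty in strategic classification with improvement (Hardt et al., 2016; Kleinberg & Raghavan, 2019). One response is to add external instruments, such as subsidies (Jin et al., 2022) or audits (Ebrahimi & Franceschetti, 2026). Huang, Alkarmi & Liu (2026a) instead use time. Their agent climbs a ladder of classifiers, and one unit of improvement, at cost $c^+$, replaces a stream of gaming at unit cost $c^-$. Improvement can then be induced with $c^->0$ smaller than $c^+$, but only if

$$c^+\le \frac{c^-}{1-\beta\gamma}.\tag{1}$$

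They identify (1) as a limit on all mechanisms. The reason is that an agent can skip the investment and fake the same scores in every later period.

This argument assumes that the agent will carry out its plan to fake those scores. A present-biased agent may not, and a sophisticated one knows it (Strotz, 1955; Laibson, 1997). Suppose a high score brings an immediate charge and a delayed reward. On the day of the test, the score may not be worth cheating for. One day earlier, when both the charge and the reward lie in the future, it may be worth a great deal. The earlier self then has only one way to secure the score, which is to acquire the skill.

This paper determines exactly how far the effect goes. The answer is most informative when the bias fluctuates privately and the agent can fail on purpose. In that case one follow-up test typically yields only a bounded gain. However, the self who takes that test can be influenced through a further test, and the gains compound. Their growth competes with discounting and depreciation, which produces a sharp phase transition.

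The closest ideas come from behavioral contract theory. Bond & Sigurdsson (2018) and Yu (2021) use the preference reversals of a later self to discipline the choices of an earlier, privately informed self. We apply that principle to a hidden investment that can be counterfeited, and we solve the resulting problem over all mechanisms and horizons. Appendix A discusses further work and the tools we borrow.

We make three contributions.

1. We give a three-level ladder with a refundable deposit that meets all three design goals of Huang et al. (2026a), in every equilibrium and at every positive gaming cost. It requires only that the bias stay bounded away from time consistency (Theorem 3.1).
2. For every bias distribution and every number $n$ of follow-up tests, we compute the critical improvement cost $\Lambda_n$. No mechanism succeeds above it (Theorem 4.1), and a gaming-free mechanism succeeds below it (Theorem 4.2). Condition (1) is the unbiased case of our formula.
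3. We show that every present bias strictly enlarges the incentivizable region, and we characterize when the region contains all costs (Corollary 4.3).

Section 2 sets up the model and Section 3 analyzes the three-level ladder. Section 4 contains the general characterization, Section 5 evaluates it on examples, and Section 6 discusses its scope. Proofs appear in Appendices B–D.

## 2. Model and Preliminaries

**The model.** We use the dynamics of Huang et al. (2026a). At time $t=0,1,\dots$ the agent has a level $l_t$, with $l_0=1$, and a private attribute $x_t\ge0$, with $x_0$ arbitrary. It chooses an improvement $a_t^+\ge0$ and a manipulation $a_t^-$, giving

$$y_t=x_t+a_t^+,\qquad z_t=y_t+a_t^-\ge0,\qquad x_{t+1}=\gamma y_t+\delta(l_{t+1}-1).$$

The principal observes the feature $z_t$ but not the attribute or the efforts. Here $\gamma\in(0,1)$ is the retention factor and $\delta\ge0$ is the leg-up factor. The action costs $c^+a_t^++m(a_t^-)$, where

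$$m(a)=c^-a\ \text{ for } a\ge0,\qquad m(a)=c^0|a|\ \text{ for } a<0,$$

and $0<c^-<c^+$. We call $a_t^->0$ *gaming* and $a_t^-<0$ *concealment*. The original model forbids concealment, which corresponds to $c^0=\infty$. We allow any $c^0\in[0,\infty]$, including free concealment.

**The agent.** Let $u_t$ be the reward at time $t$ minus the cost of the action. At the start of period $t$ the agent privately observes a bias $b_t$, drawn independently from a distribution $G$. Its time-$t$ *self* maximizes

$$\mathbb E\Big[u_t+b_t\sum_{j\ge1}\beta^ju_{t+j}\Big],\qquad \beta\in(0,1).$$

The smallest and largest points of the support of $G$ satisfy $0<\underline b\le\overline b\le1$. The agent is *unbiased* if $b\equiv1$, which is the original model, and *biased* otherwise. We write $I=[\underline b,\overline b]$ and $q=\beta\gamma$.

**The principal.** The principal knows the parameters and commits to a *mechanism*. In each period the agent presents $z_t$ and may choose an item $\theta_t$ from a menu. The reward $R_t$ and the next level are arbitrary, possibly random, functions of the public history.

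Rewards are bounded, so adding a constant makes them nonnegative without affecting incentives. The ladders of Huang et al. (2026a) have no menu and pay $R_t=r(l_{t+1}-1)$. A mechanism has *depth* $n$ if it tests at times $0,\dots,n$ and ends with a final payment at time $n+1$.

**The agent's problem.** The agent is sophisticated, so its selves play a subgame-perfect equilibrium. The *value* of a history at time $t$ is $V=\mathbb E\sum_{j\ge0}\beta^ju_{t+j}$, evaluated before $b_t$ is drawn. Each self therefore maximizes $u+b\beta V'$, where $V'$ is the expected value of the next history.

We require equilibrium values to be bounded, which excludes endlessly escalating threats. An equilibrium is *regular* if $V$ depends only on the public history and the current attribute, and is uniformly Lipschitz in the attribute. Statements about equilibrium play hold almost surely.

**The principal's problem.** The principal wants the agent to hold a target attribute $M$ through improvement, without ever gaming. We ask for which costs this is possible and how many tests it requires.

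**A first result: the barrier for unbiased agents.** The following bound applies to every mechanism.

**Proposition 2.1.** *Suppose all rewards lie in an interval of length $R$. In every equilibrium,*

$$\Big(c^+-\frac{c^-}{1-q}\Big)\,a_t^+\ \le\ \frac{\beta^2R}{(1-\beta)^2}\;\mathbb E[1-b]\qquad\text{for all }t.$$

For an unbiased agent the right side is zero. Thus menus, randomization and large rewards cannot by themselves overcome (1). Every gain beyond (1) in this paper comes from the bias.

## 3. The Agent's Equilibrium Strategy in a Three-Level Ladder

This section keeps the original action set ($c^0=\infty$) and the original ternary classifiers. An agent at level $l$ is promoted if $z_t\ge\mu_{l+1}$, is relegated if $z_t<\mu_l$, and otherwise stays. We add one feature. The agent pays a deposit $F$ on entering the top level and recovers it on leaving:

$$R_t=r(l_{t+1}-1)-F\big(\mathbf 1\{l_{t+1}=3\}-\mathbf 1\{l_t=3\}\big).$$

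Raising the target if necessary, assume $M>2\delta/(1-\gamma)$. Set $M_0=M+\delta/\gamma$, and use the thresholds $\mu_1=\mu_2=0$ and $\mu_3=\gamma M+2\delta$.

**Theorem 3.1.** *Suppose $c^0=\infty$, $\overline b<1$, and*

$$r\Big(1+\frac{\overline b\beta}{1-\beta}\Big)\ <\ F\ <\ \frac1{1-\beta}\Big(r-\frac{c^+M_0}{\underline b\beta}\Big).\tag{2}$$

*Such an $F$ exists whenever $r>c^+M_0/\big(\beta^2\underline b(1-\overline b)\big)$. For every $c^->0$ and every $x_0$, an equilibrium exists, and in every equilibrium:*

1. *the agent never games;*
2. *$y_0=\max\{x_0,M_0\}$, and $y_t=\max\{x_t,M\}$ for all $t\ge1$;*
3. *$l_t=3$ for all $t\ge2$.*

**Interpreting the deposit.** Condition (2) places the deposit between two valuations of the stream of raises. It exceeds the valuation of the self who takes the test, so that self never cheats to pass. It falls below the valuation of all earlier selves, so they want the test passed. Each self therefore leaves its successor enough skill to pass automatically. The design uses neither $c^-$ nor any feature of $G$ beyond its range.

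**Size of the stakes.** Fix the other parameters and let a constant bias $b$ tend to 1. The ladder then needs rewards of order $1/(1-b)$. When (1) fails, Proposition 2.1 shows that this order is necessary for any mechanism that induces a fixed amount of improvement in some period.

This ladder relies on the agent being unable to fail deliberately. The next section removes that assumption.

## 4. The Principal's Optimal Mechanism

### 4.1 The Critical Cost

Let $W(x,b)$ be the optimized objective of a self with attribute $x$ and bias $b$. By the envelope theorem, its choice has $\beta V'=\partial_bW$. Its predecessor therefore values that choice at $W+(1-b)\partial_bW$. Cheap gaming limits how quickly $W$ can rise with $x$, but it does not limit how quickly that slope can vary with $b$.

For $w\in C^2(0,\infty)$, define

$$\mathcal Lw=\mathbb E\big[w(b)+(1-b)w'(b)\big],$$

$$A=\sup\{\mathcal Lg:\ |g|\le1\text{ on }I\},\qquad B=\sup\{\mathcal L[b\,h(b)]:\ |h|\le1\text{ on }I\}.$$

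Every affine $w$ has $\mathcal Lw=w(1)$, so $A,B\ge1$. Rescaling test functions gives $\underline bA\le B\le A$. An unbiased agent has $A=B=1$. A biased agent has $A>1$, since $g(b)=1-(1-b)^2$ gives $\mathcal Lg=1+\mathbb E(1-b)^2$.

Define

$$K_n=\frac{c^--c^0}{2}\sum_{j=0}^{n-1}q^j+\frac{c^-+c^0}{2}\,A\sum_{j=0}^{n-1}(qB)^j,\qquad \Lambda_n=c^-+\overline b\,q\,K_n.\tag{3}$$

We always take $K_0=0$. For an unbiased agent, $K_n=c^-\sum_{j<n}q^j$ whatever the value of $c^0$. For a biased agent with $A=\infty$ or $c^0=\infty$, we set $K_n=\infty$ for $n\ge1$. The sequence $\Lambda_n$ is nondecreasing, and we write $\Lambda$ for its limit.

**Theorem 4.1 (Impossibility).** *If $c^+>\Lambda_n$, the agent never improves in any equilibrium of any mechanism of depth at most $n$. If $c^+>\Lambda$, it also never improves in any regular equilibrium of any infinite-horizon mechanism.*

### 4.2 A Cascade of Tests Attains the Critical Cost

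**Theorem 4.2 (Achievability).** *Suppose $c^+<\Lambda_n$, and let $M>0$ and $\varepsilon\in(0,1)$. There is a deterministic mechanism made of any prescribed number of blocks, each consisting of at most $n+1$ tests followed by idle periods, with the following properties for every $x_0$.*

1. *The agent never games, and $\min\{z_t,M\}=\min\{y_t,M\}$ at every test.*
2. *$\Pr(y_t\ge M)\ge1-\varepsilon$ in every period $t\ge t_0$ of the mechanism, where $t_0$ depends neither on $M$ nor on the number of blocks. If $\Lambda_1=\infty$, then $y_t\ge M$ in every period.*

*With finitely many blocks, an equilibrium exists and these properties hold in every equilibrium. With infinitely many, they hold in a regular equilibrium with the same behavior in each block. A single block without its idle periods has depth at most $n$, and it induces an agent with $x_0<M$ to improve with positive probability.*

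The mechanism keeps the agent at level 1, so none of the attribute comes from the leg-up effect. Together, the two theorems show that $\Lambda_n$ is the exact critical cost at depth $n$.

**How the cascade works.** Each block opens with a test at which the agent is meant to invest. At each follow-up test, the current self chooses from a menu how much of its reward to defer, which reveals its bias. The immediate and deferred payments are set so that this self values a unit of score strictly between $-c^0$ and $c^-$. It therefore shows its true attribute.

Seen from one period earlier, this interval of admissible prices is stretched by the factor $A$. The menu choice also determines the terms of the next test, and each further step backward multiplies the stretch by $qB$. Summing over the tests gives (3).

### 4.3 When the Barrier Disappears

**Corollary 4.3.** *An unbiased agent has $\Lambda=c^-/(1-\beta\gamma)$. For every biased agent, the following hold.*

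1. *$\Lambda>c^-/(1-\beta\gamma)$, whatever the concealment cost.*
2. *If $c^0=\infty$, then $\Lambda_1=\infty$.*
3. *If $c^0<\infty$, then $\Lambda=\infty$ if and only if $\beta\gamma B\ge1$. Otherwise*
$$\Lambda=c^-+\frac{\overline b\,\beta\gamma}{2}\left(\frac{c^--c^0}{1-\beta\gamma}+\frac{(c^-+c^0)A}{1-\beta\gamma B}\right).$$
4. *If $\overline b<1$ and*
$$\frac{\overline b/(1-\overline b)}{\underline b/(1-\underline b)}\le\frac{1+\beta\gamma}{1-\beta\gamma},$$
*then $\Lambda=\infty$ for every $c^0$ and every $G$ with these endpoints. A constant bias $b<1$ gives $\Lambda_1=\infty$.*

**Role of farsightedness.** A biased self gives the future no more weight than an unbiased one, so one might expect it to be harder to incentivize. Part 1 shows the opposite for every distribution $G$. The disagreement between selves is always worth more to the principal than the patience that is lost.

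**Role of retention.** In the original model, better retention moves the barrier but never removes it. By part 3, the barrier is gone once $\gamma\ge1/(\beta B)$. When $1<qB<\infty$, with $G$, $q$ and a finite ratio $c^0/c^-$ held fixed, the least depth that induces improvement is

$$\frac{\log(c^+/c^-)}{\log(\beta\gamma B)}+O(1).$$

## 5. Numerical Results

If $G$ is uniform on an interval $I$ of length $\Delta$, integration by parts gives

$$\mathcal Lw=\frac1\Delta\Big(2\int_Iw+(1-\overline b)w(\overline b)-(1-\underline b)w(\underline b)\Big).$$

Hence $A=1+2(1-\underline b)/\Delta$ and $B=1+2\underline b(1-\underline b)/\Delta$. The table evaluates (3) at $\beta=\gamma=0.8$, the values in the main experiment of Huang et al. (2026a). It assumes free concealment, the least favorable case for the principal.

| Bias | $A$ | $B$ | $\Lambda_1/c^-$ | $\Lambda_2/c^-$ | $\Lambda_3/c^-$ | $\Lambda/c^-$ |
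|---|---|---|---|---|---|---|
| None | 1 | 1 | 1.64 | 2.05 | 2.31 | 2.78 |
| Uniform on $[0.2,1]$ | 3 | 1.4 | 2.28 | 3.34 | 4.25 | 11.12 |
| Uniform on $[0.5,1]$ | 3 | 2 | 2.28 | 3.71 | 5.42 | $\infty$ |
| Uniform on $[0.7,0.9]$ | 4 | 3.1 | 2.44 | 4.91 | 9.56 | $\infty$ |
| Constant $b<1$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

The failure case in that experiment has $c^+/c^-=3.75$, which no mechanism can overcome for an unbiased agent. For the four biased agents, the least numbers of follow-up tests that overcome it are 3, 3, 2 and 1.

## 6. Discussion

**Scope of the characterization.** For finite mechanisms, our results concern all equilibria and leave open only the equality $c^+=\Lambda_n$. Over an infinite horizon, the selves may sustain private rules that are enforced by punishment. For this reason Theorem 4.1 is stated there for regular equilibria, and Theorem 4.2 does not assert uniqueness there. Proposition 2.1 and Theorem 3.1 need neither qualification.

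**What the mechanisms require.** The agent must anticipate its bias, and it must be unable to undo the timing of rewards by outside borrowing. The cascade uses the distribution $G$, and its stakes can be large. It maximizes the range of incentivizable costs, but we do not claim that it minimizes the principal's expenditure. The exact region under a fixed bound on rewards remains open.

## Impact Statement

These mechanisms reward skill without monitoring how it was acquired. They do so by deliberately setting an individual's earlier and later preferences against each other. Deposits and deferred rewards also weigh most heavily on people with little liquidity. Both concerns would need attention before any practical use.

## A. Related Works

**Long-term strategic classification.** Harris et al. (2021) show that accumulating effort enlarges the set of incentivizable actions. Xie et al. (2024) study persistent improvement, and Huang et al. (2026b) study ladders with random classification outcomes. These works do not exploit disagreement between an agent's selves.

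**Behavioral strategic classification.** Ebrahimi et al. (2024) model misperceived feature weights, and Lv et al. (2026) model biases such as reference dependence. Our agent perceives the mechanism correctly, and its bias concerns only time.

**Contracts with time-inconsistent agents.** Besides the works discussed in Section 1, Cetemen et al. (2023) and Hernández & Possamaï (2023) study moral hazard under non-exponential discounting.

**Techniques.** The relation between a self's objective and its predecessor's valuation underlies the hyperbolic Euler equation of Harris & Laibson (2001). Integrating an envelope formula against the distribution of a biased self's type follows Amador et al. (2006). Independently drawn biases appear in Gravin et al. (2016), who relate them to optimal pricing. Our menus use a quadratic scoring rule (Savage, 1971).

## B. Preliminary: Values of a Present-Biased Agent

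### B.1 Proof of Proposition 2.1

Shift the rewards into $[0,R]$. Let $V^*$ be the optimal value of an unbiased agent with the same public history and attribute. Then $0\le V^*\le R/(1-\beta)$ and $V\le V^*$.

An unbiased agent whose attribute is lower by $\Delta$ can copy the improvements, features and menu choices of any plan. After $j$ periods its deficit is $\gamma^j\Delta$, so

$$V^*(x+\Delta)-V^*(x)\le c^-\Delta\sum_{j\ge0}q^j=\frac{c^-\Delta}{1-q}.\tag{4}$$

Let $\Gamma<\infty$ be the supremum of $V^*-V$ over all histories. Compare an equilibrium choice, with payoffs $(u,V')$, to any other choice, marked by tildes. Optimality and $V'\ge-\Gamma$ give

$$\begin{aligned}u+\beta V'&=(u+b\beta V')+(1-b)\beta V'\\&\ge\tilde u+b\beta(\tilde V^{*\prime}-\Gamma)-(1-b)\beta\Gamma\\&\ge\tilde u+\beta\tilde V^{*\prime}-\frac{(1-b)\beta R}{1-\beta}-\beta\Gamma.\end{aligned}$$

Take the supremum over the other choice and average over $b$. This yields $\Gamma\le\beta R\,\mathbb E[1-b]/(1-\beta)^2$.

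A self that improves by $a$ could instead present the same feature and menu choice without improving. That saves at least $(c^+-c^-)a$. By (4), optimality requires

$$(c^+-c^-)a\le\beta\Big(\frac{c^-\gamma a}{1-q}+\Gamma\Big).$$

Rearranging proves the proposition. ∎

### B.2 A Representation of $\mathcal L$

**Lemma B.1.** *Suppose $A<\infty$. Then $G$ is absolutely continuous on $[0,1)$. Moreover, there is a signed measure $\nu$ on $I$ such that*

$$\int d\nu=\int b\,d\nu=1,\qquad\int d|\nu|=A,\qquad\int b\,d|\nu|=B,$$

*and $\mathbb E[w(b)+(1-b)w'(b)]=\int w\,d\nu$ for every Lipschitz $w$ on $[0,1]$. The derivative term is read as zero at $b=1$.*

*Proof.* We have $|\mathcal Lw|\le A\max_I|w|$ for all $w\in C^2$. By density and the Riesz representation theorem, $\mathcal L$ is integration against a signed measure $\nu$ on $I$ of total variation $A$. The definition of $B$ then gives $B=\int b\,d|\nu|$. The first two identities follow from $\mathcal L1=\mathcal Lb=1$.

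Let $H(v)=(\nu-G)((v,1])$. The measure $\nu-G$ has total mass zero, so Fubini's theorem gives

$$\int w\,d(\nu-G)=\int_0^1w'(v)H(v)\,dv\tag{5}$$

for every Lipschitz $w$. For polynomial $w$, the left side also equals $\int(1-b)w'(b)\,G(db)$. Hence $(1-b)\,G(db)=H(b)\,db$ as measures. This proves absolute continuity on $[0,1)$, and substituting it into (5) proves the last claim. ∎

## C. The Three-Level Ladder: Proof of Theorem 3.1

Write $\mu=\mu_3$. The assumption on $M$ gives $\mu<M$ and $\gamma\mu+\delta\le\mu$. The agent is promoted automatically at time 0.

Set $\chi_0=0$, and $\chi_t=\mathbf 1\{z_t\ge\mu\}$ for $t\ge1$. Then $l_{t+1}=2+\chi_t$ and $R_t=r+(r-F)\chi_t+F\chi_{t-1}$. Let $C_t$ be the cost of the action at time $t$. Up to terms it cannot affect, self $t$ maximizes

$$\phi(b)\chi_t-C_t+b\beta v_{t+1},\qquad v_t=\mathbb E\sum_{j\ge0}\beta^j(\psi\chi_{t+j}-C_{t+j}),$$

where $\phi(b)=r-(1-b\beta)F$ and $\psi=r-(1-\beta)F$. Condition (2) says that for all $b\in I$,

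$$b\beta\psi>c^+M_0\qquad\text{and}\qquad\phi(b)+\frac{b\beta\psi}{1-\beta}<0.\tag{6}$$

In particular, $\phi(b)<0<\psi$. Fix any equilibrium.

**Step 1: $v_t\ge\psi\,\mathbf 1\{x_t\ge\mu\}$ for $t\ge1$.** Let $v_{\min}$ be the infimum of $v$ over histories with $t\ge1$, and let $\chi^0=\mathbf 1\{x_t\ge\mu\}$. Concealment is impossible, so $\chi_t\ge\chi^0$. Comparison with doing nothing gives

$$-C_t+b\beta v_{t+1}\ge\phi(b)(\chi^0-\chi_t)+b\beta v_{\min}\ge b\beta v_{\min}.$$

Dividing by $b$ and using $C_t\ge0$, we obtain $-C_t+\beta v_{t+1}\ge\beta v_{\min}$. Thus $v_t\ge\psi\chi^0+\beta v_{\min}$. This forces $v_{\min}\ge0$ and proves the step.

**Step 2: below the threshold, $v_t=0$.** Let $t\ge1$ and $x_t<\mu$. Passing yields at most $\phi(b)+b\beta\psi/(1-\beta)<0$, while doing nothing yields at least 0. So the self does not pass, and $x_{t+1}<\gamma\mu+\delta\le\mu$. By induction no later self passes. Hence $v_t\le0$, and Step 1 gives equality.

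**Step 3: each self keeps its successor at or above the threshold.** Let $t=0$, or let $t\ge1$ and $x_t\ge\mu$. In both cases the self cannot affect $\chi_t$. It obtains $x_{t+1}\ge\mu$ exactly when $y_0\ge M_0$ in the first case, and exactly when $y_t\ge M$ in the second.

Meeting this requirement costs at most $c^+M_0$ and gives $v_{t+1}\ge\psi$. Missing it gives $v_{t+1}=0$. By (6), the requirement is met in every equilibrium.

**Step 4: no effort is wasted.** From a history with $t\ge1$ and $x_t=x\ge\mu$, every test is therefore passed. The discounted cost of improvement equals

$$c^+\Big((1-q)\sum_{j\ge0}\beta^jy_{t+j}-x-\frac{2\beta\delta}{1-\beta}\Big).$$

Among plans that keep $y\ge M$, the unique cheapest one never games and always chooses $y=\max\{x,M\}$, since this minimizes every $y_{t+j}$. Call its discounted cost $Z(x)$. The function $Z$ is nonincreasing and $c^+$-Lipschitz.

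Let $\widetilde Z_t$ be the expected discounted cost in equilibrium. Let $E\in[0,\infty)$ be the supremum of $\widetilde Z_t-Z(x_t)$ over these histories. Suppose the cheapest action costs $C^0$ and leads to the attribute $x^0$. Optimality gives

$$C_t-C^0+b\beta\big(\widetilde Z_{t+1}-Z(x^0)\big)\le b\beta E.$$

By Step 3, $C_t\ge C^0$. Dividing by $b$ therefore shows that

$$C_t-C^0+\beta\big(\widetilde Z_{t+1}-Z(x^0)\big)\le\beta E.$$

Averaging gives $E\le\beta E$, so $E=0$ and the equilibrium follows the cheapest plan.

At time 0, gaming has no benefit. A unit of improvement beyond $M_0$ saves at most $bqc^+<c^+$. Hence $y_0=\max\{x_0,M_0\}$.

**Existence.** Let every self with $t\ge1$ and $x_t<\mu$ do nothing, and let every other self take the cheapest action above. Then $v=0$ below $\mu$. At or above $\mu$,

$$v=\frac{\psi}{1-\beta}-Z(x)\ge\frac{\psi-c^+M}{1-\beta}\ge\psi.$$

The comparisons in Steps 2 and 3, together with the Lipschitz bound on $Z$, show that each prescribed action is a best response. ∎

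## D. The Principal's Optimal Mechanism

For finite $c^0$, write

$$c_m=\frac{c^--c^0}2,\qquad d=\frac{c^-+c^0}2,\qquad k_j=c_m\sum_{i<j}q^i.$$

All slopes of the function $y\mapsto-m(z-y)$ lie in $[-c^0,c^-]=[c_m-d,\,c_m+d]$.

### D.1 Proof of Theorem 4.1

If $n=0$, replacing improvement by gaming is strictly cheaper and changes nothing else. If the agent is unbiased, the copying argument behind (4), summed over the remaining tests, shows that this replacement saves at least $c^+-\Lambda_n$ per unit, or $c^+-\Lambda$ over an infinite horizon. In all other cases, the hypothesis forces $A<\infty$ and $c^0<\infty$. We assume this from now on.

Fix an equilibrium. Say that time $t$ has *type* $(k,\rho)$ if its value depends only on the public history and the attribute, and if at every public history

$$|V(x)-V(x')-k(x-x')|\le\rho|x-x'|.$$

**Lemma D.1.** *Suppose time $t+1$ has type $(k,\rho)$ with $k+\rho\ge0$. Then time $t$ has type $(c_m+qk,\ dA+qB\rho)$. If in addition $c^+>c^-+\overline bq(k+\rho)$, no self improves at time $t$.*

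*Proof.* Fix the public history. For a choice $o=(a^+,z,\theta)$, let $u(x,o)$ be the expected current payoff and let $V'(x,o)$ be the expected next value. Define

$$W(x,b)=\sup_o\{u(x,o)+b\beta V'(x,o)\},\qquad b\in[0,1].$$

Rewards and values are bounded, so $W(x,\cdot)$ is finite, convex and Lipschitz. If $o$ is optimal at $b$, then $\beta V'(x,o)$ is a subgradient at $b$. Wherever $W(x,\cdot)$ is differentiable, and also at $b=1$, every optimal choice therefore satisfies

$$u+\beta V'=W+(1-b)\,\partial_bW.$$

By Lemma B.1, the exceptional values of $b$ have probability zero, and

$$V(x)=\int W(x,b)\,\nu(db).\tag{7}$$

In particular, $V$ depends only on the public history and $x$, however ties are broken.

The same choice $o$, made at $x$ and at $x'$, produces the same distribution of rewards, levels and public histories. It changes only the manipulation cost and the next attribute, the latter by $\gamma(x-x')$. Comparing choice by choice and taking suprema gives

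$$\big|W(x,b)-W(x',b)-(c_m+bqk)(x-x')\big|\le(d+bq\rho)\,|x-x'|.$$

Integrating against $\nu$ and using (7) and Lemma B.1 proves the first claim.

For the second claim, replace $(a^+,z,\theta)$ by $(0,z,\theta)$. This saves at least $(c^+-c^-)a^+$ now and loses at most $bq(k+\rho)a^+$ later. It is a strict gain whenever $a^+>0$. ∎

In a mechanism of depth $n'\le n$, time $n'+1$ has type $(0,0)$. By the lemma, time $n'+1-j$ has type $(k_j,K_j-k_j)$. Every self thus faces a next period with $k+\rho\le K_n$, so no self improves when $c^+>\Lambda_n$.

In a regular equilibrium, every time has type $(0,\rho_0)$ for some $\rho_0$. Applying the lemma $j$ times shows that every time has type $(k_j,\ K_j-k_j+(qB)^j\rho_0)$. If $c^+>\Lambda$, then $\Lambda$ is finite, so $qB<1$. For large $j$, the lemma again excludes improvement. ∎

### D.2 Proof of Theorem 4.2

Take the least $n$ with $c^+<\Lambda_n$. Then $n\ge1$ and $\Lambda_{n-1}\le c^+$.

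#### D.2.1 Choosing the constants

First choose a cutoff $b^*$ and a constant $C$.

- If $K_n=\infty$, so that $n=1$, take $b^*\in(0,\underline b)$ and $C=c^+$.
- Otherwise, take $b^*\in(q\overline b,\overline b)$, not an atom of $G$, with $c^-+b^*qK_n>c^+$. Set $C=c^+/b^*$.

In both cases $\overline bqC<c^+$ and $\pi:=\Pr(b>b^*)>0$. In the first case $\pi=1$. Next choose $s^*\in(0,K_n)$ with

$$c^+-c^-<b^*qs^*<c^+.\tag{8}$$

If $c^0=\infty$, replace it by a finite value for which $s^*<K_n$ still holds. This leaves $\Lambda_{n-1}$ unchanged, because either $n=1$ or the agent is unbiased. The best responses found below need no concealment, so they remain optimal when concealment is impossible.

We have $K_n-k_n\ge d\sum_{i<n}q^i\ge|k_n|$, and hence $|s^*-k_n|<K_n-k_n$. By the definitions of $A$ and $B$, we can therefore choose $g,h\in C^2$ with $\max_I|g|<1$ and $\max_I|h|\le1$ such that $A'=\mathcal Lg$ and $B'=\mathcal L[bh]$ are positive and

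$$\rho_j:=dA'\sum_{i<j}(qB')^i\qquad\text{satisfies}\qquad\rho_n\ge|s^*-k_n|.$$

Note that $k_j+\rho_j\le K_j$. Set

$$\sigma^*=\frac{s^*-k_n}{\rho_n}\in[-1,1],\qquad\alpha=\min\Big\{d\big(1-\max_I|g|\big),\ c^-\Big\}>0.$$

Choose the block length $N\ge n+2$ so large that

$$q^{N-n}C\le\alpha/2\qquad\text{and}\qquad b^*(qs^*+q^NC)<c^+.\tag{9}$$

Finally, let $\ell\ge1$ be the least integer with $(1-\pi)^\ell\le\varepsilon$, and set $X=M\gamma^{-\ell N}$.

#### D.2.2 One block

Let $\mathcal U$ be the set of bounded, nondecreasing, $C$-Lipschitz functions on $[0,\infty)$ that are affine on $[0,X]$. Suppose that the value at the start of the next block is $U(x)$ after every history, where $U\in\mathcal U$ has slope $\lambda$ on $[0,X]$.

The level stays at 1 throughout. The block has three phases.

**Entry test (period 0).** Let $\kappa=qs^*+q^N\lambda$ and $p_0=c^+-b^*\kappa$. By (8) and (9), $0<p_0<c^-$. Pay $p_0\min\{z,X\}$ and move to state $(n,\sigma^*)$.

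**Follow-up tests (periods $1,\dots,n$).** In state $(j,\sigma)$, with $1\le j\le n$ and $|\sigma|\le1$, define

$$p(\theta)=c_m+\sigma d\,g(\theta),\qquad s(\theta)=k_{j-1}+\sigma h(\theta)\rho_{j-1},\qquad w(\theta)=p(\theta)+q\theta s(\theta).$$

Let $X_j=\gamma^{n+1-j}X$, and write $\hat z=\min\{z,X_j\}$, with $\hat x$ and $\hat y$ defined likewise. The agent picks $\theta\in I$ and receives

$$\big(w(\theta)-\theta w'(\theta)\big)\hat z-\tfrac12S\theta^2\quad\text{now},\qquad\frac{\big(w'(\theta)-qs(\theta)\big)\hat z+S\theta}{\beta}\quad\text{next period}.$$

The constant $S$ is fixed below. The state then moves to $(j-1,\sigma h(\theta))$.

**Idle periods ($n+1,\dots,N-1$).** Features are ignored. Nothing is paid except the last deferred payment.

By construction, on $I$ we have

$$-c^0+\alpha\le p\le c^--\alpha,\qquad w\le c^--\alpha+\overline bqK_{j-1}\le c^+-\alpha.\tag{10}$$

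Linearity of $\mathcal L$ also gives

$$\mathcal Lw=c_m+qk_{j-1}+\sigma\big(dA'+qB'\rho_{j-1}\big)=k_j+\sigma\rho_j.\tag{11}$$

#### D.2.3 Deriving the agent's best responses

A deferred payment is already fixed when the next self moves. We therefore count it in the period in which it is earned. Let $e_j(x)=\beta^iU(\gamma^ix)$ with $i=N-n-1+j$, and regard the first idle period as state $j=0$.

**Claim D.2.** *For sufficiently large $S$, no self improves or games after the entry test of the block. At every follow-up test, $\theta=b$ and $\hat z=\hat x$. The value in state $(j,\sigma)$ is*

$$D_j+(k_j+\sigma\rho_j)\min\{x,X_j\}+e_j(x),\tag{12}$$

*where the constant $D_j$ depends on neither $\sigma$ nor the history.*

*Proof.* Work backward from the end of the block. In an idle period, gaming has no benefit, and a unit of improvement is worth at most $\overline bqC<c^+$. This proves (12) for $j=0$.

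Now assume (12) for $j-1$. Define

$$P=p(\theta)+(b-\theta)\big(w'(\theta)-qs(\theta)\big),\qquad T=P+bqs(\theta)=w(\theta)+(b-\theta)w'(\theta).$$

Since $X_{j-1}=\gamma X_j$ and $\beta e_{j-1}(\gamma y)=e_j(y)$, the self's objective, up to terms independent of its choice, is

$$J(\theta,y,z)=P\hat z+bqs(\theta)\hat y+be_j(y)-c^+(y-x)-m(z-y)-\tfrac12S(b-\theta)^2.$$

Hence $J(\theta,y,z)-J(b,x,x)=J_1+J_2+J_3$, where

$$\begin{aligned}J_1&=P(\hat z-\hat y)-m(z-y),\\J_2&=T(\hat y-\hat x)+b\big(e_j(y)-e_j(x)\big)-c^+(y-x),\\J_3&=\big(T-w(b)\big)\hat x-\tfrac12S(b-\theta)^2.\end{aligned}$$

By compactness, some $Q>0$ bounds $|P|$, $|T|$ and $|w''|$ for all $j$, $\sigma$ and $b,\theta\in I$. There is also a uniform $\eta>0$ such that $|b-\theta|\le\eta$ implies $|P-p(\theta)|\le\alpha/2$ and $|T-w(b)|\le\alpha/4$.

Set $S=QX(1+5/\eta^2)$. Taylor's theorem gives $|T-w(b)|\le Q(b-\theta)^2/2$, so

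$$J_3\le-\frac{5QX}{2\eta^2}(b-\theta)^2.$$

By (9), $e_j$ is $\alpha/2$-Lipschitz. There are two cases.

*Case $|b-\theta|>\eta$.* Here $J_1\le QX$, $J_2\le QX$ and $J_3<-\frac52QX$. The choice is strictly worse than $(b,x,x)$.

*Case $|b-\theta|\le\eta$.* By (10), $-c^0<P<c^-$. Thus $J_1\le0$, with strict inequality if $z>y$ or $\hat z\ne\hat y$. Also $T\le c^+-3\alpha/4$, and this bound is positive, so $J_2\le-\frac\alpha4(y-x)$. Finally, $J_3<0$ unless $\theta=b$.

So $(b,x,x)$ is a best response, and every best response has $\theta=b$, $y=x$, $z\le x$ and $\hat z=\hat x$. The only remaining freedom is concealment above the cap when $c^0=0$, which affects no payoff. For any such choice,

$$u+\beta V'=\big(w(b)+(1-b)w'(b)\big)\hat x+S\big(b-\tfrac12b^2\big)+\beta D_{j-1}+e_j(x).$$

Taking expectations and using (11) proves (12). ∎

Now consider the entry test. Since $0<p_0<c^-$, the self does not game, and $\min\{z,X\}=\min\{y,X\}$. By (12), it chooses $y\ge x$ to maximize

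$$(p_0+bqs^*)\min\{y,X\}+b\beta^NU(\gamma^Ny)-c^+(y-x).$$

The slope is $p_0+b\kappa-c^+=(b-b^*)\kappa$ below $X$, and it is negative above $X$. The self therefore chooses $y=\max\{x,X\}$ if $b>b^*$, and $y=x$ if $b<b^*$. The event $b=b^*$ has probability zero.

It follows that the value at the start of the block is

$$U_{\rm new}(x)=\text{const}+(\lambda_{\rm new}-q^N\lambda)\min\{x,X\}+\beta^NU(\gamma^Nx),\tag{13}$$

where

$$\lambda_{\rm new}=\pi c^++(1-\pi)(p_0+\kappa)=c^++(1-\pi)(1-b^*)\kappa.$$

By (9), $\kappa<c^+/b^*$, so $0\le\lambda_{\rm new}\le C$ under either choice of $C$. Above $X$, the slopes of $U_{\rm new}$ lie in $[0,q^NC]$. Hence $U_{\rm new}\in\mathcal U$.

#### D.2.4 Joining the blocks

For finitely many blocks, start from $U=0$ after the last block and apply the construction backward. Only the price $p_0$ changes from block to block. The analysis above both exhibits an equilibrium and determines the play in every equilibrium, apart from concealment that affects no payoff.

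For infinitely many blocks, note that the affine map $\lambda\mapsto\lambda_{\rm new}$ sends $[0,C]$ into itself. Let $\lambda$ be a fixed point, and define

$$U(x)=U_0+\lambda(1-q^N)\sum_{i\ge0}\beta^{iN}\min\{\gamma^{iN}x,X\}.$$

This function belongs to $\mathcal U$ and has slope $\lambda$ on $[0,X]$. By (13), a suitable constant $U_0$ gives $U_{\rm new}=U$.

Let the agent use the best responses above in every block. The true value of this behavior is bounded and satisfies the same one-block recursion as $U$. For fixed behavior that recursion is a contraction with modulus $\beta^N$, so the true value equals $U$. The behavior is therefore an equilibrium, and it is regular by (12) and (13).

Property 1 follows because every cap used at a test is at least $M$. For property 2, suppose $b>b^*$ at one of the $\ell$ most recent entry tests. Then $y_t\ge\gamma^{\ell N}X=M$. For $t\ge t_0:=(\ell-1)N$, this event has probability $1-(1-\pi)^\ell\ge1-\varepsilon$. If $\Lambda_1=\infty$, then $\pi=1$ and $\ell=1$, so it holds in every period.

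Finally, with a single block we have $U=0$, and the idle periods can be dropped after the last deferred payment. The resulting mechanism has depth $n$. An agent with $x_0<M$ improves to $X$ with probability $\pi>0$. ∎

### D.3 Proof of Corollary 4.3

The unbiased case and part 2 follow from the definition of $K_n$. Part 3 follows by summing (3), since $A=\infty$ if and only if $B=\infty$.

For part 4, first suppose the bias is a constant $b<1$. The constraint $|g(b)|\le1$ leaves $g'(b)$ free, so $A=\infty$ and $\Lambda_1=\infty$.

Otherwise, let $\omega>1$ be the odds ratio in the statement. Set

$$B_0=\frac{\omega+1}{\omega-1},\qquad h(b)=B_0-(B_0+1)\frac{\underline b}{1-\underline b}\cdot\frac{1-b}{b}.$$

On $I$, the function $h$ increases from $-1$ to $1$. The function $b\,h(b)$ is affine and equals $B_0$ at $b=1$. Hence $B\ge B_0$. The stated condition is equivalent to $qB_0\ge1$, so parts 2 and 3 apply.

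For part 1, we may assume that $A$ and $c^0$ are finite. Since $A,B\ge1$, formula (3) gives

$$K_n\ge c^-\,\frac{1+A}{2}\sum_{j<n}q^j.$$

It therefore suffices to show that $\overline b(1+A)/2>1$. If $\overline b=1$, this follows from $A>1$.

If $\overline b<1$, then $\underline b<\overline b$ because $A$ is finite. Take the affine function $g$ with $g(\underline b)=-1$ and $g(\overline b)=1$. Then $A\ge\mathcal Lg=g(1)$, and so

$$\overline b\,\frac{1+A}2\ \ge\ \frac{\overline b(1-\underline b)}{\overline b-\underline b}\ >\ 1.\qquad∎$$
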